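# Monotone uncertainty regions in robust Stackelberg games: a four-dimensional test for polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust Stackelberg game, the follower guards against the worst observation error in an uncertainty region. For Euclidean balls, it has been argued that enlarging the region makes the follower back off and so benefits the leader. We ask which shapes have this effect, for one follower with a separable concave–convex utility, decreasing differences, and a separate power limit in each dimension. For a compact convex region containing the origin, either dilation never lowers the leader's utility in any such game, or there is a priced power control game in which it takes that utility from a positive value to zero. A centered ellipsoid is of the first kind exactly when its defining matrix has no positive off-diagonal entry. For a polytope, the answer is a sign condition on its Pareto faces. Our main result is that, in any number of dimensions, only faces of dimension at most four need to be checked, and that four is optimal. This gives polynomial-time tests for polytopes given by their vertices, for Minkowski sums of these, and for sign-symmetric polytopes given by budget constraints. It also shows that immunity to the strong Braess paradox with explicitly listed strategies, recently placed in coNP, is decidable in polynomial time.

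## I. Introduction

Stackelberg games describe shared communication resources in which an informed user, the leader, commits to its transmit powers first. An uninformed user, the follower, then reacts to the interference that it measures. Since measurements are noisy, a cautious follower maximizes its worst-case utility over an uncertainty region. The shape of this region is a design choice. Ellipsoids model correlated errors [2], and polytopes model error budgets [3].

The work closest to ours in subject is that of Parsaeefard, van der Schaar and Sharafat [1], who introduced the robust Stackelberg equilibrium (RSE) for this setting. They take the region to be a Euclidean ball. From a first-order expansion in its radius, they conclude that the follower's uncertainty lowers the follower's action and raises the leader's utility. The intuition, that a more worried follower transmits less, seems not to depend on the ball. This raises three questions: 1) Does the conclusion hold at all radii? 2) For which shapes does it hold, and how badly can it fail for the others? 3) Can the good shapes be recognized efficiently?

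We first reduce these questions to a property of the region, which we call monotonicity. Dilating a monotone region never harms the leader. Dilating any other region can cost the leader its entire utility. We then classify the monotone ellipsoids centered at the origin, and the monotone polytopes. For polytopes, the criterion involves every Pareto face, and there may be exponentially many. Our main result, Proposition 4, is that a violation in any dimension forces a violation on a face of dimension at most four. An example in $\mathbb R^6$ shows that three is not enough.

The underlying problem is whether the optimizer of a separable objective moves monotonically as the feasible set is dilated. Quah [4] studies such comparative statics for concave supermodular objectives, and Dziewulski and Quah [5] for linear ones. In congestion games, monotonicity in the demand is known for series-parallel structures [6], [7] and for matroids [8]. A related monotonicity of regularized linear programs is characterized in [9] through the least-norm points of the affine hulls of all faces.

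The strongest earlier result we know is due to Chen, Wang and Yu [10]. They characterize immunity to the strong Braess paradox by a sign condition on all positively exposed faces of 0/1 strategy polytopes, and they identify this condition with series-parallel matroid structure. Our Proposition 3 is the counterpart of their criterion for real polytopes, and we claim no new idea for it. They obtain membership in coNP and note that the enumeration may be exponential. The dimension bound, which is new to our knowledge, removes this enumeration for arbitrary real polytopes and for any number of populations.

Sections II and III describe the game and its uncertain parameters. Section IV states the results for one region, and Section V applies them to power control. Section VI treats errors from several users, and Section VII concludes.

## II. System setup

### A. Network model

A leader (user 0) and a follower (user 1) share $K$ orthogonal dimensions. User $n$ chooses $a_n$ from a box $\mathcal A_n=\prod_k[a_{n,k}^{\min},a_{n,k}^{\max}]$. The aggregate impacts on the two users are
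$$f_0=H_{01}a_1+\sigma_0,\qquad f_1=H_{10}a_0+\sigma_1,$$
where $H_{01}$ and $H_{10}$ are nonnegative diagonal matrices. Vector inequalities are coordinatewise, and $p>0$ means that all entries are positive. We assume:

- **A1)** The leader's utility $v_0(a_0,f_0)$ is continuous and nonincreasing in $f_0$.
- **A2)** The follower's utility is $v_1(a,f)=\sum_k v_1^k(a^k,f^k)$. For $f^k$ in an open interval, $v_1^k$ is twice continuously differentiable, strictly concave in $a^k$, and convex and nonincreasing in $f^k$, with $\partial^2v_1^k/\partial a^k\partial f^k\le0$.

Unlike [1], we do not require a utility to increase in its user's own action, since the follower would then always play its upper limits. The main example is the *priced power control game*, with $a_n\ge 0$, $f_n>0$, and
$$v_n(a_n,f_n)=\sum_{k=1}^K\Big[\log\Big(1+\frac{a_n^k}{f_n^k}\Big)-\pi_n^ka_n^k\Big],\qquad \pi_n^k>0. \tag{1}$$

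### B. Game formulation

The leader knows the follower's optimization problem and moves first. The follower observes only $f_1$ and responds to it. The leader chooses its action to maximize its utility given this response.

## III. Uncertain parameters

### A. Noisy observation and incomplete information

Let $U\subset\mathbb R^K$ be compact and convex with $0\in U$. The follower assumes that its observation error lies in $\varepsilon U$, where $\varepsilon\ge0$, and plays
$$a_1(f,\varepsilon)=\arg\max_{a\in\mathcal A_1}\ \min_{e\in\varepsilon U}v_1(a,f+e). \tag{2}$$
This response is unique by strict concavity. We consider only radii for which all perturbed observations stay in the intervals of A2.

The leader knows that $H_{10}$ lies in a nonempty set $\mathcal R$. Its utility at the RSE is
$$\omega_0(\varepsilon)=\sup_{a_0\in\mathcal A_0}\ \inf_{H_{10}\in\mathcal R}v_0\big(a_0,\ H_{01}\,a_1(H_{10}a_0+\sigma_1,\varepsilon)+\sigma_0\big). \tag{3}$$
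Case 1 of [1] corresponds to a single point $\mathcal R$, and Case 2 to a ball.

### B. Monotone regions

A *supporting pair at radius $\varepsilon$* is a pair $(x,p)$ such that $p>0$ and $x$ maximizes $p\cdot e$ over $\varepsilon U$. Here $x$ is a worst-case error, and $p$ lists the marginal damage in each dimension. Two supporting pairs $(x,p)$ and $(y,q)$ are *linked* if
$$p-q=D(y-x)\quad\text{for some positive diagonal matrix }D. \tag{4}$$

**Definition 1:** $U$ is *monotone* if $x\le y$ whenever $(x,p)$ and $(y,q)$ are linked supporting pairs at radii $\varepsilon\le\varepsilon'$, respectively.

**Remark 1:** It is equivalent to require that $x$ and $y$ be comparable. Indeed, $x\in\varepsilon'U$ gives $q\cdot x\le q\cdot y$, so $y\le x$ forces $y=x$.

## IV. Robust Stackelberg Equilibrium

### A. Analysis of RSE for general regions

**Proposition 1:** 1) If $U$ is monotone, then in every game satisfying A1–A2, each coordinate of $a_1(f,\varepsilon)$ is nonincreasing in $\varepsilon$, and $\omega_0(\varepsilon)$ is nondecreasing. 2) If $U$ is not monotone, there are radii $\varepsilon<\varepsilon'$ and a game (1), with positive and exactly known cross gains, such that $\omega_0(\varepsilon)>0=\omega_0(\varepsilon')$.

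*Proof:* See Appendix A.

**Proposition 2:** 1) For symmetric positive definite $Q$, the ellipsoid $\{e:e^{\mathsf T}Qe\le1\}$ is monotone if and only if $Q_{kl}\le0$ for all $k\ne l$. 2) Let $U$ be invariant under sign changes of the coordinates, with $0$ in its interior. Then $U$ is monotone if and only if its polar is.

*Proof:* See Appendix B.

Taking $Q=I$ proves, under A1–A2 and at all radii, the conclusion of [1] about the leader's utility. If $Q^{-1}$ is the covariance of a Gaussian error, the condition in part 1 says that all partial correlations are nonnegative [11].

### B. Analysis of RSE for polyhedral regions

Let $X\subset\mathbb R^K$ be an affine subspace. A point $x\in X$ is *basic* if no other point of $X$ has its support contained in that of $x$. Equivalently, $x$ is the unique point of $X$ at which some $\dim X$ coordinates vanish. For a positive diagonal $D$, let $v_D(X)$ minimize $x^{\mathsf T}Dx$ over $X$. If $0\notin X$, put
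$$X^*=\{c:\ c\cdot x=1\text{ for all }x\in X\}.$$

**Lemma 1:** The following are equivalent: (i) all basic points of $X$ are nonnegative; (ii) $v_D(X)\ge0$ for all $D$. If $0\notin X$, they are also equivalent to: (iii) all basic points of $X^*$ are nonnegative.

*Proof:* See Appendix C. The link between (i) and (ii) is classical [12] and is also used in [10].

We call such an $X$ *nonreversing*, and we call a polytope nonreversing if its affine hull is. The name comes from networks. If $X$ is the space of unit flows between two terminals, then $v_D(X)$ is the electrical current for resistances $D$. Series-parallel networks are those in which no choice of resistances reverses a current [13].

A *Pareto face* of a polytope is the set of maximizers of some $p>0$.

**Proposition 3:** A polytope $U$ containing the origin is monotone if and only if all its Pareto faces are nonreversing.

*Proof:* See Appendix C.

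A face can be reversing although all its proper faces are nonreversing. The main result says that this stops happening after dimension four.

**Proposition 4:** 1) Let $F\subset\mathbb R^K$ be a polytope on which $p\cdot x$ is constant for some $p>0$. If all faces of $F$ of dimension at most four are nonreversing, then so are all faces of $F$, including $F$ itself. 2) There is a polytope $U\subset\mathbb R^6$, with $0$ in its interior, that is not monotone although all its Pareto faces of dimension at most three are nonreversing.

*Proof:* See Appendix D.

The proof shows that a smallest reversing face is very rigid. After a projective change of coordinates, its facets are given by subset sums, and the constant coordinates of its axis-parallel faces can add up to only very few values. In dimension five or more, this is impossible.

**Corollary 1:** A polytope $U$ containing the origin is monotone if and only if its Pareto faces of dimension at most four are nonreversing. For rational data, this can be decided in polynomial time when $U$ is given (a) as the convex hull of listed points, or (b) as $\{e:M|e|\le\mathbf 1\}$, where $M\ge0$ has no zero column.

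*Proof:* A face of a Pareto face is exposed by a small perturbation of $p$, so it is a Pareto face. The first claim now follows from Propositions 3 and 4.

For (a), run through the nonempty sets $T$ of at most five listed points. A linear program decides whether some $p\ge\mathbf 1$ is constant on $T$ and smaller by at least $1$ on every listed point outside $\operatorname{aff}T$. This finds the affine hulls of all Pareto faces of dimension at most four. The basic points of each come from $O(K^4)$ linear systems.

For (b), the polar of $U$ is the convex hull of the rows of $M$ with all sign changes. Its Pareto faces are those of the convex hull of the rows. Apply the test in (a) to the rows and use Proposition 2. ∎

## V. Illustrative Example

### A. Correlated errors

If the error covariance is $(\rho^{|k-l|})$ with $0\le\rho<1$, its inverse is tridiagonal with off-diagonal entries $-\rho/(1-\rho^2)$. The ellipsoid is therefore monotone.

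Now let $K=3$, and suppose the receiver averages white noise over a sliding window of $w\ge2$ pilots. The correlations at distances one and two are $\rho_1=1-1/w$ and $\rho_2=1-2/w$. The entry $Q_{13}$ has the sign of $\rho_1^2-\rho_2=1/w^2$. This ellipsoid is not monotone, although no correlation is negative.

### B. Error budgets

The region $\{e:|e_k|\le1,\ \sum_k|e_k|\le\Gamma\}$ of [3] is monotone. The affine hull of each Pareto face fixes some coordinates at $0$ or $1$ and fixes the sum of the others at a nonnegative value, so its basic points are nonnegative.

Two overlapping budgets behave differently. For $b>0$, let
$$U=\{e:\ |e_1|+|e_2|\le1,\ \ |e_2|+|e_3|\le b\}.$$
Its Pareto points form a nonnegative segment of the line $(1-t,\,t,\,b-t)$, whose basic points are at $t=0,1,b$. Hence $U$ is monotone exactly when $b=1$.

Take $b=2$, and give the follower the utility (1) with $f_1=(20,20,10)$, $\pi_1=(\frac1{21},\frac1{30},\frac1{15})$, and $\mathcal A_1=[0,30]^3$.

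| $\varepsilon$ | Worst-case error | Follower's powers | Marginal damage $\times\,840$ |
|---|---|---|---|
| 1 | $(1,0,2)$ | $(0,10,3)$ | $(0,14,14)$ |
| 4 | $(0,4,4)$ | $(1,6,1)$ | $(2,7,4)$ |

In each row the powers equal $1/\pi_1^k-f_1^k-e_k$, and the error maximizes the marginal damage over $\varepsilon U$. Each row is therefore a saddle point of (2). The larger uncertainty makes the follower enter subchannel 1, which it had left free for the leader.

## VI. Extension to Multi-user Game

Suppose that $m$ interfering users each contribute an error to the follower's observation. They may be cooperating leaders, who act as one player in (3). The region becomes $\sum_n\varepsilon_nU_n$, where each $U_n$ is a polytope containing the origin. We call the family *jointly monotone* if Definition 1 holds for all vectors of radii $\varepsilon\le\varepsilon'$. Proposition 1 and its proof carry over unchanged.

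For $p>0$, let $F_n(p)$ be the face of $U_n$ that maximizes $p$. Let $W(p)$ be the linear space parallel to $\sum_nF_n(p)$. Consider the condition
$$F_n(p)+W(p)\ \text{ is nonreversing for every }n. \tag{5}$$

**Proposition 5:** The following are equivalent:

1. The family is jointly monotone.
2. Condition (5) holds for all $p>0$.
3. Every subfamily with at most five members satisfies (5) for all $p>0$ at which its own space $W(p)$ has dimension at most four.

For rational vertex lists, these conditions can be decided in polynomial time, with $m$ and $K$ part of the input. The equivalence of 2 and 3 and the algorithm hold for arbitrary polytopes, and also when $F_n(p)$ denotes the minimizing face.

*Proof:* See Appendix E.

In particular, a family is jointly monotone as soon as all its subfamilies with at most five members are. We do not claim that five is optimal.

Proposition 5 also applies to nonatomic congestion games. There, population $n$ has a finite family of nonempty sets of resources as its strategies. The system is *immune to the strong Braess paradox* if lowering resource costs or demands never raises any population's equilibrium cost, for all nonnegative continuous nondecreasing costs and all positive demands. In our notation, the criterion of [10, Theorems 4.4 and 5.1] is that immunity holds exactly when (5) holds for all $p>0$, where $F_n(p)$ is the minimizing face of the convex hull of population $n$'s incidence vectors. Hence:

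**Corollary 2:** For explicitly listed strategies and any number of populations, immunity to the strong Braess paradox is decidable in polynomial time.

This improves the coNP bound of [10, Theorem 7.9].

## VII. Conclusion

Whether the follower's uncertainty always benefits the leader is decided by the shape of the uncertainty region. For centered ellipsoids, the deciding data are the signs of the partial correlations. For polytopes, they are the Pareto faces of dimension at most four, and this bound is sharp. The results concern one follower with a separate limit in each dimension. They do not cover total power constraints or mutually interfering followers.

## References

[1] S. Parsaeefard, M. van der Schaar, and A. R. Sharafat, "Robust Stackelberg game in communication systems," arXiv:1108.5025, 2011.

[2] A. Ben-Tal and A. Nemirovski, "Robust solutions of uncertain linear programs," *Oper. Res. Lett.*, vol. 25, pp. 1–13, 1999.

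[3] D. Bertsimas and M. Sim, "The price of robustness," *Oper. Res.*, vol. 52, pp. 35–53, 2004.

[4] J. K.-H. Quah, "The comparative statics of constrained optimization problems," *Econometrica*, vol. 75, pp. 401–431, 2007.

[5] P. Dziewulski and J. K.-H. Quah, "Comparative statics with linear objectives: normal demand, monotone marginal costs, and ranking multi-prior beliefs," Univ. of Sussex Working Paper 01-2021.

[6] I. Milchtaich, "Network topology and the efficiency of equilibrium," *Games Econ. Behav.*, vol. 57, pp. 321–346, 2006.

[7] R. Cominetti, V. Dose, and M. Scarsini, "Monotonicity of equilibria in nonatomic congestion games," arXiv:2308.00434, 2023.

[8] S. Fujishige, M. X. Goemans, T. Harks, B. Peis, and R. Zenklusen, "Matroids are immune to Braess paradox," arXiv:1504.07545, 2015.

[9] A. González-Sanz, M. Nutz, and A. Riveros Valdevenito, "Monotonicity in quadratically regularized linear programs," arXiv:2408.07871, 2024.

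[10] X. Chen, C. Wang, and D. Yu, "A combinatorial characterization of immunity to the strong Braess paradox," arXiv:2611.20640, 2026.

[11] S. Karlin and Y. Rinott, "M-matrices as covariance matrices of multinormal distributions," *Linear Algebra Appl.*, vol. 52/53, pp. 419–438, 1983.

[12] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra Appl.*, vol. 139, pp. 165–170, 1990.

[13] R. J. Duffin, "Topology of series-parallel networks," *J. Math. Anal. Appl.*, vol. 10, pp. 303–318, 1965.

[14] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[15] A. Frank and É. Tardos, "Generalized polymatroids and submodular flows," *Math. Program.*, vol. 42, pp. 489–563, 1988.

## Appendix A: Proof of Proposition 1

We first prove a selection property.

**(S)** Let $U$ be monotone and $\varepsilon\le\varepsilon'$. Let $\Phi(e)=\sum_k\phi_k(e_k)$, with each $\phi_k$ continuously differentiable, concave and nondecreasing. Then $\Phi$ has maximizers $x$ over $\varepsilon U$ and $y$ over $\varepsilon'U$ with $x\le y$.

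To see this, subtract $\eta\sum_k\exp(-e_k)$ from $\Phi$, where $\eta>0$. Each derivative becomes positive and strictly decreasing. The two maximizers, with their gradients, are then linked supporting pairs, so they are ordered. Let $\eta\to0$ along a subsequence on which both converge.

**1)** Fix $f$. Let $b_k(t)$ maximize $v_1^k(\cdot,f^k+t)$, and let $-\phi_k(t)$ be the maximum. By A2, $b_k$ is nonincreasing, and $\phi_k$ is concave and nondecreasing. It is continuously differentiable because the maximizer is unique.

By the minimax theorem, $a_1(f,\varepsilon)$ forms a saddle point of (2) with any maximizer $x$ of $\Phi$ over $\varepsilon U$. Hence $a_1^k(f,\varepsilon)=b_k(x_k)$. By (S), $a_1(f,\varepsilon')\le a_1(f,\varepsilon)$ for every $f$. Then A1 and (3) give $\omega_0(\varepsilon')\ge\omega_0(\varepsilon)$.

**2)** Take linked pairs $(x,p)$ and $(y,q)$ at radii $\varepsilon\le\varepsilon'$, with $y_j<x_j$ for some $j$. For small $s>0$, let $\sigma^k$ be the larger root of $(\sigma^k+x_k)(\sigma^k+y_k)=1/(sD_{kk})$. By (4), we may define
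$$\pi_1^k=\frac1{\sigma^k+x_k}-sp_k=\frac1{\sigma^k+y_k}-sq_k .$$
As $s\to0$, we have $\sigma^k\sim(sD_{kk})^{-1/2}$. Fix $s$ so small that $\pi_1>0$ and $\sigma+e>0$ on $\varepsilon'U$. Give the follower the utility (1), the noise $\sigma_1=\sigma$, and the intervals $[0,1/\pi_1^k]$.

The action $a^k=1/\pi_1^k-\sigma^k-x_k>0$ is the best response to $\sigma+x$. The convex function $e\mapsto v_1(a,\sigma+e)$ has gradient $-sp$ at $x$, so $x$ minimizes it over $\varepsilon U$. Thus $a=a_1(\sigma,\varepsilon)$. The same argument applies to $y$ at radius $\varepsilon'$. Consequently $\varepsilon<\varepsilon'$, and there is a $\beta$ with
$$a_1^j(\sigma,\varepsilon)<\beta<a_1^j(\sigma,\varepsilon').$$

Let $\mathcal A_0=[0,1]^K$, $H_{01}=I$, $\sigma_0=\mathbf 1$, and $H_{10}=\kappa I$. The unique response (2) is continuous in $f$. For small $\kappa>0$, both inequalities therefore persist for all $a_0$. Set $\pi_0^j=1/(1+\beta)$, and $\pi_0^k=1$ for $k\ne j$.

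At radius $\varepsilon'$, the bound $\log(1+t)\le t$ makes every term of the leader's utility nonpositive, so $\omega_0(\varepsilon')=0$. At radius $\varepsilon$, a small power in dimension $j$ alone gives positive utility. ∎

## Appendix B: Proof of Proposition 2

**1)** A symmetric positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse [14]. Let $Q$ be such a matrix, and take linked pairs at radii $\varepsilon\le\varepsilon'$. If $\varepsilon=0$, then $x=0\le y$, since $y$ is a nonnegative multiple of $Q^{-1}q$. Otherwise $p=\lambda Qx$ and $q=\mu Qy$ with $\lambda,\mu>0$, and (4) gives
$$y-x=(1-\mu/\lambda)(D+\mu Q)^{-1}p .$$
So $x$ and $y$ are comparable, and Remark 1 applies.

Conversely, let the ellipsoid be monotone. For $p>0$, $s>0$ and small $\tau>0$, put
$$x=Q^{-1}p,\qquad y=x+\tau\big(sI+(1-\tau)Q\big)^{-1}p,\qquad q=(1-\tau)Qy .$$
Then $q>0$ and $p-q=s(y-x)$, so these are linked supporting pairs. Since $p\cdot(y-x)>0$, comparability gives $y\ge x$. Dividing by $\tau$ and letting $\tau\to0$ shows that $(sI+Q)^{-1}p\ge0$ for all $p>0$. Finally, the off-diagonal entries of $(sI+Q)^{-1}$ are $-Q_{kl}/s^2+O(s^{-3})$ as $s\to\infty$, so $Q_{kl}\le0$.

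**2)** Let $U$ be monotone, and let $(p,x)$ and $(q,y)$ be linked supporting pairs of its polar. Sign symmetry gives $p,q\ge0$. By polarity, $x$ maximizes $p$ over some dilate $\varepsilon U$, and $y$ maximizes $q$ over some $\varepsilon'U$. Relation (4) holds for some $D$, and we may assume $\varepsilon\le\varepsilon'$.

Put $h=x+D^{-1}p=y+D^{-1}q$, and define $\Phi$ by $\phi_k'(t)=D_{kk}\max\{h_k-t,0\}$. Then $x$ and $y$ maximize $\Phi$ over the two dilates. By (S), there are also maximizers $\bar x\le\bar y$.

Each $\phi_k$ is affine along a segment of maximizers and strictly concave below $h_k$. Hence $x=\min(\bar x,h)\le\min(\bar y,h)=y$, which gives $q\le p$. The polar is monotone by Remark 1. The converse follows by taking polars again. ∎

## Appendix C: Proofs of Lemma 1 and Proposition 3

**Lemma 1.** Let $W$ be the linear space parallel to $X$. The point $v=v_D(X)$ is characterized in $X$ by $Dv\perp W$.

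Consider the points of $X$ in which every coordinate is zero or has the sign of the corresponding coordinate of $v$. They form a polyhedron. It is bounded, because a nonzero recession direction $w\in W$ would have $w\cdot Dv>0$. Its vertices are basic, so $v$ is a convex combination of basic points. Thus (i) implies (ii).

Given a basic $x$, let $D$ equal $1$ on its support and $s$ elsewhere. Then $v^{\mathsf T}Dv\le\|x\|^2$. As $s\to\infty$, the point $v$ stays bounded, and each of its limit points is supported within the support of $x$. So $v\to x$, and (ii) implies (i).

If $0\notin X$, the orthogonality characterization gives $v_{D^{-1}}(X^*)=Dv/(v^{\mathsf T}Dv)$. Hence (ii) holds for $X$ exactly when it holds for $X^*$. ∎

The same characterization shows that, for translates $X_n$ of one linear space $W$,
$$v_D\Big(\sum_n\lambda_nX_n+W\Big)=\sum_n\lambda_nv_D(X_n). \tag{6}$$

**Proposition 3.** We prove the equivalence of statements 1 and 2 of Proposition 5. Proposition 3 is the case $m=1$.

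Suppose the family is jointly monotone. Fix $p>0$, $D$ and $i$, and let $v=v_D(F_i(p)+W(p))$. Take $x$ in the relative interior of $\sum_nF_n(p)$. For small $t>0$, the point $y=x+tv$ lies in $\sum_nF_n(p)+tF_i(p)$. The vector $q=p-tDv$ is positive and exposes the same faces as $p$, since $Dv\perp W(p)$. The pairs $(x,p)$ and $(y,q)$ are linked, so $v\ge0$.

Conversely, assume (5) for all $p>0$, and take linked pairs at radii $\varepsilon\le\varepsilon'$. By (4), there are $\beta_k>0$ such that $\phi_k'(s)=p_k\exp(-\beta_k(s-x_k))$ satisfies $\phi_k'(y_k)=q_k$. Let $x(t)$ maximize $\Phi=\sum_k\phi_k$ over the region with radii $\varepsilon+t(\varepsilon'-\varepsilon)$. By strict concavity, this is a continuous path from $x(0)=x$ to $x(1)=y$.

Divide $[0,1]$ into finitely many classes according to the faces $(F_n)$ exposed by $\nabla\Phi(x(t))$. Let $t<t'$ belong to one class, with associated space $W$, and put $\Delta=x(t')-x(t)$. Then
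$$\Delta\in(t'-t)\sum_n(\varepsilon_n'-\varepsilon_n)F_n+W .$$
Moreover, $\nabla\Phi(x(t))-\nabla\Phi(x(t'))=D'\Delta$ for some positive diagonal $D'$, and this vector is orthogonal to $W$. So $\Delta$ is the point $v_{D'}$ of the displayed affine space. By (5) and (6), $\Delta\ge0$.

Suppose $x_k>y_k$. For each value in $(y_k,x_k)$, take the last time at which $x_k(t)$ equals that value. Smaller values have later times. Two of these infinitely many times lie in one class, which contradicts $\Delta\ge0$. ∎

## Appendix D: Proof of Proposition 4

Write $x(S)=\sum_{i\in S}x_i$. A *coordinate face* of a polyhedron is a nonempty face whose affine hull has the form $\{x:x_i=r_i,\ i\in E\}$. Its *level* is $\sum_{i\in E}r_i$. We regard it as a polyhedron in its free coordinates.

Call a $d$-dimensional polyhedron $P\subset\mathbb R_+^d$, $d\ge1$, *admissible* if:

- every facet has an equation $x(S)=r$ with $r>0$;
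- in $P$ and in each of its coordinate faces, two facets that share a ridge have nested or disjoint sets $S$.

Laminar structure of this kind is familiar from generalized polymatroids [15]. A coordinate face of positive dimension is again admissible unless it has a facet of the form $x_i=0$.

**Lemma 2:** An admissible $P$ has a facet $x_i=r>0$. Its proper coordinate faces of positive dimension have at least two distinct positive levels if $d\ge3$, and at least three if $d\ge5$.

*Proof:* (a) A facet $x(S)=r$ is cut out of its hyperplane by the facets that share a ridge with it. Their sets lie inside $S$, avoid $S$, or contain $S$. In the last case we can subtract the equation $x(S)=r$. So the facet is the product of an $(|S|-1)$-dimensional polytope in the coordinates $S$ and a polyhedron in the other coordinates.

The facets of the first factor come from facets of $P$ with sets strictly inside $S$. A facet of $P$ with minimal $S$ therefore has $|S|=1$.

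(b) If facets $x(S)=r$ and $x(S)+x_k=r$ share a ridge, then $x(S)\le r\le x(S)+x_k$ on $P$. Indeed, near a relative interior point of the ridge, $P$ coincides with one of the four wedges bounded by these hyperplanes. Only the stated wedge lies in $\{x_k\ge0\}$.

(c) Let $d\ge3$, and let $x_1=r$ be a facet. We claim that $P$ has an admissible coordinate face of level $r$ and codimension at most two.

If the facet $x_1=r$ is not admissible, it has a facet $G$ given by, say, $x_2=0$. The other facet of $P$ through $G$ must be $x_1+x_2=r$. By (a), this facet is the product of a segment and $G$. By (b), $x_1+x_2\ge r$ on $P$.

If $G$ had a facet $x_3=0$, then so would this product. The other facet of $P$ through that ridge would be $x_1+x_2+x_3=r$. Then (b) would give $x_1+x_2\le r$ on $P$, contradicting full dimension. So $G$ is admissible.

(d) If $d\ge4$, the face from (c) has dimension at least two. Applying (a) to it gives a coordinate face of positive dimension and level greater than $r$.

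Let $d=3$, and suppose that $r$ is the only positive level among the coordinate facets and edges. Every facet with $|S|=1$ is then of the form $x_i=r$, and on its axis-parallel edges the second constant coordinate is zero. The facet $x_1=r$ is therefore
$$\{x_2,x_3\ge0,\ x_2+x_3\in J\}$$
for a nondegenerate interval $J\subset[0,\infty)$. It has an edge on $x_2=0$ and an edge on $x_3=0$.

As in (c), $x_1+x_2=r$ is a facet. By (a), the two ends of its segment factor come from two facets with $|S|=1$, which must be $x_1=r$ and $x_2=r$. The facet $x_2=r$ likewise has an edge on $x_3=0$. Thus $P$ has two nonparallel edges in the plane $x_3=0$, so this plane contains a facet. This contradicts admissibility.

Finally, if $d\ge5$, the face from (c) has dimension at least three. Its two positive levels give two levels of $P$ greater than $r$. ∎

### Part 1

Suppose the statement fails. Replace $F$ by a reversing face of smallest dimension $d\ge5$. Its vertices are nonreversing, so $F\subset\mathbb R_+^K$. Scale $p$ so that $p\cdot x=1$ on $F$.

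A *normal* of a face $G$ is a vector $c$ with $c\cdot x=1$ on $G$. It is basic exactly when the coordinate functions in its support are linearly independent on $\operatorname{span}G$. By Lemma 1, all basic normals of proper faces are nonnegative, while $F$ has a basic normal with a negative entry. Positive rescalings of the coordinates preserve these facts.

**Step 1: the facets of $F$.** Let $c$ be any basic normal of $F$ with a negative entry. Extend its support to a set $I$ of $d+1$ coordinates that form a basis of the linear functions on $\operatorname{span}F$. Each facet has an equation $g\cdot x=0$ with $g$ supported on $I$. These vectors $g$ span $\mathbb R^I$, because the cone over $F$ is pointed.

If $g_k\ne0$, then $c-(c_k/g_k)g$ is a basic normal of the facet. Hence
$$c_i\ge c_kg_i/g_k\qquad\text{for all }i\in I. \tag{7}$$
If $c_k=0$ for some $k\in I$, a facet with $g_k\neq0$ would give $c\ge0$. So $c$ has support $I$.

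Put $\alpha_i=g_i/c_i$, and let $c_j<0$. By (7), $\alpha_j/\alpha_k\ge1$ whenever $\alpha_k\ne0$. In particular, $\alpha_j\ne0$. A second negative entry $c_{j'}$ would force $\alpha_j=\alpha_{j'}$ for every facet, which contradicts spanning. We have shown:

**(N)** A basic normal of $F$ that is not nonnegative has exactly $d+1$ nonzero entries, exactly one of which is negative.

If $c_i,c_k>0$ and $\alpha_i,\alpha_k\ne0$, both $\alpha_i$ and $\alpha_k$ have the sign of $\alpha_j$. Applying (7) in both directions gives $\alpha_i=\alpha_k$.

Now fix $j$. Among the finitely many basic normals with $c_j<0$, choose $c$ with $c_j$ largest. Rescale the coordinates so that $c_j=-1$ and $c_k=1$ on $B=I\setminus\{j\}$. Write $z=x_j$. Then $x(B)-z=1$ on $F$, and every facet has one of the equations
$$z=0\qquad\text{or}\qquad x(S)=rz,\quad\emptyset\ne S\subset B,\quad r\ge1. \tag{8}$$

**Step 2: one more coordinate.** For $l\notin I$, write $x_l=w^l\cdot x_B-\tau_lz$ on $\operatorname{span}F$. Fix $k\in B$. Adding the coefficients of $x_k$ and $z$ in the identity $p\cdot x=x(B)-z$ gives
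$$\sum_{l\notin I}p_l(\tau_l-w^l_k)=p_j+p_k>0 .$$
Choose $l$ with $\tau_l>w_k^l$, and write $\tau=\tau_l$, $w=w^l$. The following are normals of $F$, where unlisted entries are zero:
$$c_l(t)=t,\qquad c_j(t)=-1+t\tau,\qquad c_i(t)=1-tw_i\quad(i\in B).$$
The normal $c(1/w_i)$ is basic whenever $w_i\ne0$.

If $\tau\le0$, then $w_k<\tau\le0$, and $c(1/w_k)$ is negative at both $l$ and $j$. This contradicts (N). So we may rescale $x_l$ to make $\tau=1$, and then $w_k<1$.

An entry $w_i<0$ would again give two negative entries. An entry $w_i>1$ would give $-1<c_j(1/w_i)<0$, contrary to the choice of $c$. Thus
$$x_l=w\cdot x_B-z,\qquad 0\le w\le\mathbf 1,\qquad w\ne\mathbf 1. \tag{9}$$

Let $A$ be the support of $w$. It is nonempty, since $x_l\ge0$ on $F$ and $z$ is positive somewhere on $F$. Suppose $w$ is not constant on $A$, and let $w_i$ be its smallest positive entry. Applying (N) to $c(1/w_i)$ shows that exactly one entry of $w$ exceeds $w_i$ and exactly one equals it. Then $|A|=2$. Consequently,
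$$|A|\ge3\ \Longrightarrow\ w\text{ equals a constant }\theta\in(0,1]\text{ on }A. \tag{10}$$

**Step 3: an admissible polyhedron.** Let
$$P=\{x_B/z:\ x\in F,\ z>0\}\subset\mathbb R_+^B .$$
This is the slice $z=1$ of the cone over $F$. It has dimension $d$, and its nonempty faces correspond to the faces of $F$ not contained in $\{z=0\}$. By (8), its facets have equations $x(S)=r\ge1$.

Take a coordinate face with fixed values $(r_i)_{i\in E}$, free set $R=B\setminus E$, and level $\rho$. On the corresponding face of $F$, the coordinates $x_R,z$ form a basis, and
$$x(R)+(\rho-1)z=1,\qquad x_l=w_R\cdot x_R+\eta z,\qquad\text{where }\ \eta=\sum_{i\in E}w_ir_i-1. \tag{11}$$

Suppose two facets of this coordinate face, $x(S)=r$ and $x(S')=r'$, share a ridge, and that $S,S'$ are neither nested nor disjoint. Subtract $x(S)-rz$ and $x(S')-r'z$ from the first expression in (11). The result is a normal of the corresponding ridge, equal to $-1$ on $S\cap S'$. It vanishes at some $i\in S\setminus S'$ and some $i'\in S'\setminus S$. The two facet equations can be solved for $x_i$ and $x_{i'}$, so this normal is basic, a contradiction. Hence $P$ is admissible.

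For a proper coordinate face, (11) also gives the normals
$$c_l=t,\qquad c_j=\rho-1-t\eta,\qquad c_i=1-tw_i\quad(i\in R).$$
The one with $t=0$ is basic, so $\rho\ge1$. If $\eta\ne0$, the one with $t=(\rho-1)/\eta$ is also basic. Therefore
$$\rho>1\text{ and }\eta\ne0\ \Longrightarrow\ \eta>0\ \text{ and }\ \eta\ge(\rho-1)w_i\ \text{ for all }i\in R. \tag{12}$$

**Step 4: the case $A=B$.** By (9) and (10), $w=\theta\mathbf 1$ with $\theta<1$. Then $\eta=\theta\rho-1<\theta(\rho-1)$. By (12), every proper coordinate face of positive dimension has level $1$ or $1/\theta$. This contradicts Lemma 2.

**Step 5: the case $A\ne B$.** Put $C=B\setminus A$. We first show that no facet $x(S)=r$ of $P$ involves both $A$ and $C$.

Suppose $i\in S\cap A$ and $h\in S\cap C$. On the corresponding facet of $F$, the coordinates in $I\setminus\{h\}$ form a basis, and (9) expresses $x_l$ in this basis. This facet has the normals
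$$c_l=t,\qquad c_j=r-1+t,\qquad c_k=-tw_k\ \ (k\in S),\qquad c_k=1-tw_k\ \ (k\in B\setminus S).$$
The normal with $t=1-r$ is basic, so $r=1$. If there were a $k\in A\setminus S$, the normal with $t=1/w_k$ would be basic and negative at $i$. So $A\subset S$. On this facet we then have
$$0\le x_l=w\cdot x_B-x(S)\le-x_h .$$
The facet of $P$ thus lies in $\{x_h=0\}$, which is impossible because its affine hull is $\{x(S)=1\}$.

It follows that $P=P_A\times P_C$, with both factors admissible. If $|C|\ge3$, Lemma 2 gives a proper coordinate face of $P_C$ with level different from $1$. Its product with $P_A$ has $\rho>1$ and $\eta=-1$, contradicting (12). Hence $|C|\le2$, so $|A|\ge3$ and (10) applies.

By Lemma 2, $P_C$ has a facet $x_h=r_h$, and $r_h\ge1$ by (8). Take its product with any proper coordinate face of $P_A$ of positive dimension and level $\rho_A>0$. The product has
$$\rho=\rho_A+r_h>1,\qquad\eta=\theta\rho_A-1<\theta(\rho-1).$$
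By (12), $\eta=0$, so $\rho_A=1/\theta$. But Lemma 2 gives two distinct positive values of $\rho_A$. This contradiction proves part 1.

### Part 2

Use coordinates $(x_1,x_2,x_3,x_4,z,u)$, and put $B=\{1,2,3,4\}$. Define $F$ by the equations $u=1-z$ and $x(B)=1+z$, and the seven inequalities
$$x_i\le z\ \ (i\in B),\qquad x_1+x_2\ge z,\qquad x_3+x_4\ge z,\qquad x(B)\le3z. \tag{13}$$
These imply $x_i\ge0$ and $\frac12\le z\le1$. All seven are strict at $z=\frac34$, $x_i=\frac7{16}$. So $F$ is a four-dimensional polytope in $\mathbb R^6_+$. It satisfies $x(B)+z+2u=3$.

Let $U$ consist of all $e$ such that $|e|$ is dominated by a point of $F$. Its Pareto faces are exactly the faces of $F$. The point with $x_B=0$, $z=-1$, $u=2$ is basic in $\operatorname{aff}F$. Hence $U$ is not monotone.

Now take a proper face of $F$. Any two of the sets of indices appearing in (13) are nested or disjoint. From each equation tight on the face, subtract those of its maximal tight proper subsets. This leaves equations $x(S_\nu)=r_\nu z$ with disjoint sets $S_\nu$ and integers $r_\nu\ge0$, where $\rho=\sum_\nu r_\nu\ge1$. With $R=B\setminus\bigcup_\nu S_\nu$, the affine hull of the face is given by
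$$u=1-z,\qquad x(S_\nu)=r_\nu z,\qquad x(R)=1-(\rho-1)z .$$
A basic point has at most one nonzero coordinate in each $S_\nu$ and in $R$.

If $R=\emptyset$, the last equation fixes $z\in[\frac12,1]$, so all basic points are nonnegative.

If $R\ne\emptyset$, the last inequality of (13) is not tight, so $z>\frac12$ somewhere on the face. Then $x(R)\ge0$ gives $\rho\in\{1,2\}$, and $x(R)$ equals $1$ or $1-z$. A basic point must have $z\in\{0,1\}$, since otherwise $z$ could be varied without enlarging the support. All basic points are again nonnegative. ∎

## Appendix E: Proof of Proposition 5

Statements 1 and 2 are equivalent by Appendix C. The arguments below use neither $0\in U_n$ nor the direction of optimization.

*2 implies 3.* Take a subfamily and $p>0$, and let $W$ be its space at $p$. Perturb $p$ slightly and generically within $W^\perp$. The faces of the subfamily do not change. Every other exposed face now has all its directions in $W$. So the space of the whole family equals $W$, and (5) passes to the subfamily.

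*3 implies 2.* Fix $p>0$ and weights $\lambda_n>0$, and let $F=\sum_n\lambda_nF_n(p)$. Each face $G$ of $F$ equals $\sum_n\lambda_nF_n(p')$ for some $p'>0$ near $p$.

If $\dim G\le4$, then $W(p')$ is spanned by the directions of at most four summands. Adding any index $n$ gives a subfamily with at most five members and the same space. Hence $F_n(p')+W(p')$ is nonreversing for every $n$. By (6), $G$ is nonreversing.

Proposition 4 now shows that $F$ is nonreversing. By (6),
$$\sum_n\lambda_n\,v_D\big(F_n(p)+W(p)\big)\ge0\qquad\text{for all }D\text{ and all }\lambda>0 .$$
Letting $\lambda$ tend to each unit vector gives (5).

*The algorithm.* Enumerate the subfamilies with at most five members. For each member, enumerate the nonempty sets $T_n$ of at most five vertices. Keep the choices for which the differences within the sets $T_n$ span a space $W$ of dimension at most four. As in Corollary 1, one linear program decides whether a common $p>0$ exposes faces with affine hulls $\operatorname{aff}T_n$. If it does, check the $O(K^4)$ basic points of each $T_n+W$. The number of choices is polynomial in the input size, and this procedure tests statement 3. ∎
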